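# Posterior Limits of Arbitrary Prior Dependence Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regular model, a prior with a positive density leads to a Gaussian posterior copula in large samples. We ask which limits are possible when the marginal priors have densities but the copula joining them is arbitrary. We classify these limits in every dimension, for convergence in probability under the prior predictive distribution. They form an explicit family, and each member is attained by a dense set of prior copulas with full support. No prior with such marginals yields a Clayton, Gumbel, Frank or $t$ limit for the whole parameter, although any copula can be the limit for a proper subvector. Kendall's $\tau$ behaves differently. Every full-support copula has arbitrarily small perturbations that keep all its pairwise $\tau$ values and whose posteriors retain those values in the limit.

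## 1 Introduction

### 1.1 Overview of Prior Retention

A multivariate prior can be elicited by choosing marginal distributions and joining them with a copula (Elfadaly and Garthwaite, 2017; Wilson, 2018). Hagar and Stevens (2023) asked whether this dependence survives as data accumulate. Using the Bernstein–von Mises theorem (van der Vaart, 1998), they showed that the posterior copula approaches the Gaussian copula of the inverse Fisher information. They called a prior dependence structure *chronically rejected* when its Kendall's $\tau$ values cannot match those of this limit. For the conditional probabilities of a multinomial model, every nonzero $\tau$ is rejected.

Their argument requires a joint prior density. Elicited marginals usually have densities, but a copula need not. It is therefore natural to ask how much of the rejection is forced by the likelihood. With the model and the marginal priors fixed, which dependence structures can the posterior approach under *some* prior copula?

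### 1.2 Background on Copulas

We identify a copula with its probability measure on $[0,1]^d$ (Nelsen, 2006). Copulas form a compact set under the supremum norm $\|\cdot\|$, which metrizes their weak convergence. If a finite nonzero measure $\nu$ has atomless marginals, $\operatorname{Cop}(\nu)$ denotes the copula of its normalization. This is the law of the *ranks*, obtained by applying each marginal distribution function to its coordinate.

Copulas are 1-Lipschitz in each argument. Hence two such probability measures, with distribution functions $H$ and $H'$, satisfy
$$
\|\operatorname{Cop}(\nu)-\operatorname{Cop}(\nu')\|\le(d+1)\sup|H-H'|\le(d+1)\operatorname{TV}(\nu,\nu').\tag{1}
$$
In particular, $\operatorname{Cop}$ is weakly continuous on laws with atomless marginals.

For independent $U,U'\sim C$, let $\operatorname{sig}(C)$ be the law of the sign vector
$$
\big(\operatorname{sgn}\{(U_1-U_1')(U_j-U_j')\}\big)_{j=2}^d .
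$$
This is equivalent to the concordance signature of McNeil et al. (2022). It determines Kendall's $\tau$ for every pair of coordinates. It is continuous in $C$ because ties have probability zero.

### 1.3 Recent Developments with Posterior Limits

Ghosal et al. (1995) gave conditions for posterior convergence beyond regular models. Bochkina and Green (2014) obtained non-Gaussian limits at the boundary of the parameter space, and Brunel (2026) treated log-concave posteriors under convex constraints. These results concern priors with densities. For a scalar parameter in Gaussian noise, Wu and Verdú (2011) showed that a Cantor prior makes the rescaled Bayes risk oscillate. To our knowledge, the limits of the posterior copula under general priors have not been determined.

### 1.4 Contributions

Section 2 defines a family of copulas, called laminates, and shows that it contains every possible limit. Section 3 shows that every laminate is attained and deduces that Kendall's $\tau$ can be retained in every regular model. Section 4 discusses the scope of these results. The longer proofs are in the appendices.

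## 2 Limits of the Posterior Copula

### 2.1 Background

Let $\Theta\subseteq\mathbb R^d$, $d\ge2$, be a product of open intervals. Given $\theta$, the observations $Y_1,Y_2,\dots$ are independent with density $m(y\mid\theta)$. We assume two conditions throughout.

**Condition 1.** The density is positive and continuously differentiable in $\theta$. The score has mean zero and a continuous, positive definite covariance matrix $\mathcal I(\theta)$. With $\Delta_n=n^{-1/2}\sum_{i\le n}\nabla\log m(Y_i\mid\theta)$,
$$
\sup_{|h|\le M}\Big|\sum_{i\le n}\log\frac{m(Y_i\mid\theta+h/\sqrt n)}{m(Y_i\mid\theta)}-h^\top\Delta_n+\tfrac12h^\top\mathcal I(\theta)h\Big|\to0
$$
in probability under each $\theta$, for every $M$.

**Condition 2.** Some estimator satisfies $\sqrt n(\hat\theta_n-\theta)\Rightarrow\mathcal N(0,\mathcal I(\theta)^{-1})$ under each $\theta$.

The multinomial, normal and gamma models satisfy both conditions.

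Fix absolutely continuous marginal priors $F_1,\dots,F_d$, and let $\mathcal F$ be the set of **all** priors on $\Theta$ with these marginals. Sklar's theorem gives an affine homeomorphism between $\mathcal F$ and the set of copulas. For a prior $\mu$, write $\mu_n$ for the posterior and $C_n=\operatorname{Cop}(\mu_n)$. This copula is well defined because $\mu_n\ll\mu$.

Probabilities refer to the prior predictive experiment, in which $\theta_0\sim\mu$ and the data come from $m(\cdot\mid\theta_0)$. We study the convergence
$$
\|C_n-C_{\theta_0}\|\to0\quad\text{in probability},\tag{2}
$$
where $\theta\mapsto C_\theta$ is Borel. Since $C_n$ is symmetric in the data, the Hewitt–Savage law shows that every limit in probability has this form.

### 2.2 Laminated Dependence Structures

Let $J$ be a positive definite matrix, and choose three ingredients.

1. A nonzero subspace $V\subseteq\mathbb R^d$. Let $Z$ have density proportional to $\exp(-z^\top Jz/2)$ on $V$, and let $S$ be the set of coordinates that do not vanish identically on $V$.
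2. An arbitrary random vector $\xi=(\xi_j)_{j\notin S}$, independent of $Z$, with marginal distribution functions $G_j$.
3. A nonzero linear form $\ell_{j,a}$ on $V$ for each $j\notin S$ and each atom $a$ of $\xi_j$.

With $\Phi$ the standard normal distribution function, define
$$
U_j=\begin{cases}
\Phi\big(Z_j/\operatorname{sd}(Z_j)\big),& j\in S,\\[2pt]
G_j(a-)+P(\xi_j=a)\,\Phi\big(\ell_{j,a}(Z)/\operatorname{sd}(\ell_{j,a}(Z))\big),& j\notin S,\ \xi_j=a\text{ an atom},\\[2pt]
G_j(\xi_j),&\text{otherwise.}
\end{cases}\tag{3}
$$
Each $U_j$ is uniform. We call the law of $U$ a *laminate*, and write $\mathcal L(J)$ for the set of all laminates. The name refers to the layers into which the atoms of $\xi_j$ cut the $j$th axis. Taking $V=\mathbb R^d$ and $J=\mathcal I(\theta_0)$ gives the Bernstein–von Mises limit.

**Theorem 1.** *If $\mu\in\mathcal F$ satisfies (2), then $C_\theta\in\mathcal L(\mathcal I(\theta))$ for $\mu$-almost every $\theta$.*

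The idea is that a limiting copula must be unchanged by further data. Let $q(u)=(q_1(u_1),\dots,q_d(u_d))$, where each $q_j:(0,1)\to\mathbb R$ is nondecreasing. We call $(C,q)$ a *$J$-invariant pair* if $q$ is not $C$-almost surely constant, $\int e^{z^\top q}\,dC<\infty$ for all $z$, and
$$
\operatorname{Cop}\big(e^{z^\top q-s\,q^\top Jq/2}\,C\big)=C\qquad\text{for all }z\in\mathbb R^d,\ s\ge0.\tag{4}
$$

**Proposition 1.** *Under the assumptions of Theorem 1, $C_\theta$ belongs to an $\mathcal I(\theta)$-invariant pair for $\mu$-almost every $\theta$.*

**Proposition 2.** *If $(C,q)$ is a $J$-invariant pair, then $C\in\mathcal L(J)$.*

These propositions are proved in Appendices A and B, and together they prove Theorem 1. The classification is simpler for the copulas commonly used in elicitation.

**Corollary 1.** *Suppose that $C$ is absolutely continuous or has full support. Then $C\in\mathcal L(J)$ if and only if*
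$$
C(u)=C^{Ga}(u_S)\,C'(u_{S^c})
$$
*for some nonempty $S$. Here $C^{Ga}$ is the copula of $\mathcal N(0,(J_{SS})^{-1})$ and $C'$ is a copula on the remaining coordinates, if any.*

**Proof of Corollary 1.** If $V$ is a proper subspace of $\mathbb R^S$, then $U_S$ lies in a relatively closed null subset of $(0,1)^S$. If $\xi_j$ has an atom, then $U_j$ is a continuous function of $U_S$ on the corresponding layer. Either case excludes both absolute continuity and full support. In the remaining case, (3) gives exactly the stated products. ∎

For $d=2$, only two such limits are possible: the Bernstein–von Mises copula and independence. In any dimension, the nontrivial Clayton, Gumbel, Frank and $t$ copulas are neither Gaussian nor products. No prior in $\mathcal F$ has one of them as its limit with positive probability.

## 3 Retention of Prior Dependence

### 3.1 Attainment of Every Laminate

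**Theorem 2.** *Let $\theta\mapsto C_\theta$ be continuous, with $C_\theta\in\mathcal L(\mathcal I(\theta))$ for all $\theta$. The full-support prior copulas for which (2) holds form a convex, dense subset of all copulas.*

We prove Theorem 2 in Appendix C. Any fixed ingredients $(V,\xi,\ell)$ give a continuous map when $J=\mathcal I(\theta)$, so every laminate occurs. Taking $S=\{1\}$ and $\xi\sim C'$ gives the following consequence.

**Corollary 2.** *Let $d\ge3$ and let $C'$ be any $(d-1)$-dimensional copula. For a dense set of full-support prior copulas, the posterior copula of $(\theta_2,\dots,\theta_d)$ converges in probability to $C'$.*

### 3.2 Retention of Kendall's $\tau$

**Theorem 3.** *Let $C^*$ be a copula with full support and let $\varepsilon>0$. There is a full-support prior copula $C$ such that $\|C-C^*\|<\varepsilon$, $\operatorname{sig}(C)=\operatorname{sig}(C^*)$, and $\operatorname{sig}(C_n)\to\operatorname{sig}(C)$ in probability. In particular, the posterior Kendall's $\tau$ of every pair converges to its prior value.*

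**Proof of Theorem 3.** Let $\mathcal P$ be the simplex of laws on $\{-1,1\}^{d-1}$. By full support, $p^*=\operatorname{sig}(C^*)$ lies in its relative interior.

For $p\in\mathcal P$, let $\phi_p$ be the law of $T\cdot(1,\xi_2,\dots,\xi_d)$, where $T$ is uniform on $[2,3]$ and $\xi\sim p$ is independent of $T$. For two independent draws, the sign vector equals the $\xi$ of the draw with the larger $T$. Thus $\operatorname{Cop}(\phi_p)$ has signature $p$. It is also a laminate for every $J$, with $V$ the first axis and $\ell_{j,\pm1}(z)=\pm z_1$. By Theorem 2, the set $\mathcal G$ of full-support prior copulas with $C_n\to\operatorname{Cop}(\phi_{p^*})$ is convex and dense.

It remains to find a member of $\mathcal G$ near $C^*$ with signature exactly $p^*$. Fix $\delta\in(0,1)$ with $(d+1)\delta<\varepsilon/2$, and put $D_p=\operatorname{Cop}((1-\delta)C^*+\delta\phi_p)$. By (1), $D_p$ is continuous in $p$ and lies within $\varepsilon/2$ of $C^*$. Given that at least one of two draws comes from $\phi_p$, their sign vector has law $p$. Hence
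$$
\operatorname{sig}(D_p)=(1-\eta)p^*+\eta p,\qquad\eta=1-(1-\delta)^2.
$$

Since $\mathcal G$ is convex and dense, a finite partition of unity on $\mathcal P$ gives a continuous map $p\mapsto\tilde D_p\in\mathcal G$ that is uniformly as close to $D_p$ as we wish. Put $e(p)=\operatorname{sig}(\tilde D_p)-\operatorname{sig}(D_p)$. For a close enough approximation, $\|\tilde D_p-C^*\|<\varepsilon$ and $p\mapsto p^*-e(p)/\eta$ maps $\mathcal P$ into itself. Brouwer's theorem gives a fixed point, at which $\operatorname{sig}(\tilde D_p)=p^*$. ∎

### 3.3 Illustration with the Multinomial Model

Hagar and Stevens (2023) considered a multinomial model with three categories. They joined BETA(20, 40) and BETA(30, 30) priors for its two conditional probabilities by a Gaussian copula with $\tau\approx-0.713$. In their prior predictive simulation, the median posterior $\tau$ was $-0.0022$ at $n=10^5$.

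Theorem 3 gives a prior with the same marginals, the same $\tau$, and an arbitrarily close copula of full support, under which the posterior $\tau$ converges to the prior value. The limiting copula puts mass about $0.856$ on the segment from $(0,0.856)$ to $(1,0)$, and the rest on the segment from $(0,0.856)$ to $(1,1)$.

By Corollary 1, no prior copula gives this pair a Clayton limit. With a fourth category, Corollary 2 makes a Clayton limit attainable for a pair of conditional probabilities.

### 3.4 Connections to Other Work

Formula (3) is a distributional transform (Rüschendorf, 2009) with dependent randomizers. For $d=2$, the non-Gaussian laminates are gluings of independence and the Fréchet–Hoeffding bounds (Siburg and Stoimenov, 2008; Mesiar et al., 2008). Invariance under truncation, an analogue of (4), was studied by Charpentier and Juri (2006).

The rescaling in Appendix A follows the idea of tangent measures (Preiss, 1987), and Theorem 1 parallels the flatness of unique tangent measures (Mattila, 2005). Those results do not determine our limits, since ranks also detect structure much finer than the scale $n^{-1/2}$. Lemma 2 is a form of merging of opinions (Blackwell and Dubins, 1962). The use of residue classes in Appendix C to obtain absolutely continuous projections is familiar from self-similar sets (Kenyon, 1997).

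## 4 Discussion

Regularity of the model and of the marginal priors is enough to exclude the standard non-Gaussian copula families as joint limits. It places no restriction on pairwise Kendall's $\tau$ values, whose chronic rejection depends on the prior copula having a density.

A prior whose limit differs almost everywhere from the Bernstein–von Mises copula must be singular. Indeed, by Lemma 2, its absolutely continuous part would behave like a smooth prior. Our constructions therefore show what is possible, and we do not propose them for elicitation. The limiting copula in Theorem 3 also differs from the prior copula, although their signatures agree.

Theorem 1 applies in particular to almost sure limits. Theorem 2 gives only convergence in probability, with no rate, and we do not know which laminates are attainable almost surely. For $d\ge3$, we have not treated the conditional $\tau$ values on the higher trees of a vine, which are not continuous functions of the copula.

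## Appendix A: Proof of Proposition 1

Let $\nu_n$ and $\pi_n$ be the images of the prior and posterior under $\theta\mapsto h=\sqrt n(\theta-\theta_0)$. With $\Delta_n$ evaluated at $\theta_0$, define the probability measure
$$
\pi_n^M(dh)\propto 1\{|h|\le M\}\exp\big(h^\top\Delta_n-\tfrac12h^\top\mathcal I(\theta_0)h\big)\,\nu_n(dh).
$$

**Lemma 1.** *For every prior $\mu$ on $\Theta$ and every $M>0$:*

*(a)* $\limsup_nE\,\pi_n(|h|>M)\le2\int\min\{1,4M^{-2}\operatorname{tr}\mathcal I(\theta)^{-1}\}\,\mu(d\theta)$;

*(b)* $\operatorname{TV}\big(\pi_n(\cdot\mid|h|\le M),\pi_n^M\big)\to0$ *in probability.*

**Proof.** A posterior draw has the same joint law with the data as $\theta_0$. Therefore $E\,\pi_n(|h|>M)\le2P(\sqrt n|\hat\theta_n-\theta_0|>M/2)$. Condition 2, dominated convergence and Chebyshev's inequality give (a). Part (b) follows from Bayes' formula and Condition 1. ∎

**Proof of Proposition 1.** Let $\mathcal Q$ be the weakly closed set of laws of $(u,h)\in[0,1]^d\times\mathbb R^d$ under which each $u_j$ is uniform and each pair $(u_j,h_j)$ is comonotone. Under such a law, $h_j$ is almost surely a nondecreasing function of $u_j$.

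For positive definite $J$, let $\Gamma(Q,z,J)$ be the copula of $u$ under $e^{z^\top h-h^\top Jh/2}Q$. The weight is bounded and continuous, and it varies continuously with $(z,J)$ in the supremum norm. Hence $\Gamma$ is jointly continuous.

Say that $Q$ is *adapted* to $(C,J)$ if $\Gamma(Q,z,sJ)=C$ for all $z$ and all $s>0$. If $h$ is nonconstant under an adapted $Q$, weighting by $e^{-h^\top Jh/2}$ and replacing $u$ by its new ranks gives a $J$-invariant pair $(C,q)$.

The pairs $(C,J)$ admitting such a $Q$ form a projection of a Borel set, which is universally measurable. If the proposition fails, there is therefore a Borel set $A$ with $\mu(A)>0$ on which every law adapted to $(C_\theta,\mathcal I(\theta))$ has constant $h$.

*Step 1: limit points are adapted.* Let $Q_n\in\mathcal Q$ be the joint posterior law of the ranks and $h$. By Lemma 1(a), these random measures are tight. Consider any subsequence along which
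$$
\big(1_A(\theta_0),C_{\theta_0},\mathcal I(\theta_0),Q_n\big)\Rightarrow(\chi,C,J,Q).
$$
Fix $s>0$, and let $D_n$ be $n^{-1/2}$ times the total score of the next $\lfloor sn\rfloor$ observations. Given $\theta_0$, it is independent of $Q_n$. It thus converges jointly with the displayed variables to a vector $D$ with conditional law $\mathcal N(0,sJ)$.

Compare the posterior of $h$ at time $n+\lfloor sn\rfloor$ with the normalization of
$$
\exp\big(h^\top D_n-\tfrac s2h^\top\mathcal I(\theta_0)h\big)\,\pi_n(dh).
$$
By Condition 1, the total variation distance between their conditional laws on $\{|h|\le M\}$ tends to zero in probability. Both put negligible mass outside this ball as $n\to\infty$ and then $M\to\infty$. For the first, this is Lemma 1(a). For the second, it also follows from Lemma 1(a), because the supremum of the weight divided by its $\pi_n$-integral is bounded in probability. By (1),
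$$
\big\|C_{n+\lfloor sn\rfloor}-\Gamma(Q_n,D_n,s\mathcal I(\theta_0))\big\|\to0\quad\text{in probability}.
$$
Together with (2), this gives $\Gamma(Q,D,sJ)=C$ almost surely. The conditional law of $D$ has full support. Taking all rational $s$ and using continuity, we find that $Q$ is almost surely adapted to $(C,J)$.

*Step 2: the posterior contracts too quickly on $A$.* On $\{\chi=1\}$, the variable $h$ is constant under $Q$. This holds for every subsequential limit, so
$$
\delta_n=\iint\min(1,|h-h'|)\,\pi_n(dh)\,\pi_n(dh')
$$
tends to zero in probability on $\{\theta_0\in A\}$. Put $\eta_n=\int\min(1,|h|)\,d\pi_n$. Then $\delta_n=E(\eta_n\mid Y_1,\dots,Y_n)$, and for every $\varepsilon>0$,
$$
E[1_A(\theta_0)\eta_n]\le\varepsilon+P(\theta_0\in A,\ \delta_n>\varepsilon).
$$
Hence $\pi_n(|h|\le1)\to1$ in probability on $\{\theta_0\in A\}$. Let $B(\theta,r)$ denote the closed ball. Lemma 1(b), with $M=2$ and $n=4^k$, shows that
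$$
\rho_k(\theta)=\frac{\mu(B(\theta,2^{1-k}))}{\mu(B(\theta,2^{-k}))}\to1\quad\text{in }\mu\text{-measure on }A.
$$

*Step 3: a contradiction.* Tile $\mathbb R^d$ by cubes of diameter $2^{-k}$. The $\mu$-integral of $\rho_k$ over a cube is at most the mass of its $2^{1-k}$-neighbourhood. These neighbourhoods have bounded overlap, so $\sup_k\int\rho_k\,d\mu<\infty$. The nonnegative functions $\log\rho_k$ are therefore uniformly integrable, and $\int_A\log\rho_k\,d\mu\to0$. Averaging over $k$ gives
$$
\frac1k\int_A\log\frac{\mu(B(\theta,1))}{\mu(B(\theta,2^{-k}))}\,\mu(d\theta)\to0.
$$
However, $F_1$ is absolutely continuous, so $\mu(B(\theta,r))\le F_1(\theta_1+r)-F_1(\theta_1-r)=O(r)$ for $\mu$-almost every $\theta$. By Fatou's lemma, the lower limit of the last display is at least $\mu(A)\log2>0$. ∎

## Appendix B: Proof of Proposition 2

We use three published results.

- **Osgood's theorem.** A bounded vector field with modulus of continuity $O(\delta\log(1/\delta))$ has a unique integral curve through each point and generates a continuous flow.
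- **The superposition principle** (Ambrosio et al., 2008, Lemma 8.1.2 and Theorem 8.2.1). Suppose that probability measures $K_x$ solve $\partial_xK_x+\operatorname{div}(vK_x)=0$ in distributions on a bounded interval, with $v$ bounded and Borel. Then they have a weakly continuous version, which consists of the time marginals of a random integral curve of $v$.
- **Marcinkiewicz's theorem** (1939). A random variable whose cumulant generating function is a polynomial is normal or constant.

Let $U\sim C$. Call $f$ *$k$-admissible* if it is nondecreasing, $f(U_k)$ is centred and nonconstant with all exponential moments finite, and $\operatorname{Cop}(e^{tf(u_k)}C)=C$ for all real $t$. We use right-continuous versions.

**Lemma 3.** *If two $k$-admissible functions are not proportional, then $C$ is a laminate with $V$ the $k$th axis, for every $J$.*

**Proof.** *Step 1: each admissible function gives a flow.* For a $k$-admissible $f$, put
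$$
v_j(u)=E[f(U_k)1\{U_j>u\}].
$$
This function vanishes at 0 and 1, and we extend it by zero. With $\delta=|u-u'|$ for $u,u'\in[0,1]$, Jensen's inequality gives
$$
|v_j(u)-v_j(u')|\le\delta\log\big(Ee^{|f(U_k)|}/\delta\big).\tag{B.1}
$$
Thus $v_j$ generates a flow $(\Psi^j_x)_{x\in\mathbb R}$ of increasing homeomorphisms of $[0,1]$.

Let $H_t$ be the rank map of the measure $e^{tf(u_k)}C$. For $\varphi\in C^1([0,1]^d)$, admissibility gives $E[e^{tf(U_k)}\varphi(H_t(U))]=Ee^{tf(U_k)}\,E\varphi(U)$. The derivative of the $j$th component of $H_t$ at $t=0$ is $-v_j$. Differentiation therefore yields
$$
E[f(U_k)\varphi(U)]=\sum_jE[v_j(U_j)\,\partial_j\varphi(U)].\tag{B.2}
$$

Since $v_k(u)=\int_u^1f>0$ on $(0,1)$, the map $u(x)=\Psi^k_x(1/2)$ is a $C^1$ diffeomorphism from $\mathbb R$ onto $(0,1)$. Define $T$ by $u(T)=U_k$, and put $g(x)=f(u(x))$. The density of $T$ is $p(x)=v_k(u(x))$. It is positive and locally Lipschitz, with right derivative $p'=-gp$.

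Let $K_x$ be the conditional law of $U_{-k}=(U_j)_{j\ne k}$ given $T=x$, and write $v=(v_j)_{j\ne k}$. Apply (B.2) to $b(T)\varphi(U_{-k})$ with $b\in C_c^1(\mathbb R)$. Writing $K_x\varphi=\int\varphi\,dK_x$, we get
$$
\int(pb)'\,K_x\varphi\,dx+\int pb\,K_x(v\cdot\nabla\varphi)\,dx=0.
$$
By approximation, this holds for compactly supported Lipschitz $b$, so $pb$ can be any test function. Hence
$$
\frac d{dx}K_x\varphi=K_x(v\cdot\nabla\varphi)\tag{B.3}
$$
in distributions. By superposition and uniqueness of integral curves, the continuous version of $K_x$ is the image of $K_0$ under $(\Psi_x^j)_{j\neq k}$. Equation (B.3) then holds pointwise, and we may represent
$$
U_j=\Psi^j_T(\xi_j)\quad(j\ne k),\qquad\xi\sim K_0\text{ independent of }T.\tag{B.4}
$$

*Step 2: comparing two flows.* Let $\tilde f$ be $k$-admissible and not proportional to $f$, with fields $\tilde v_j$. Put $\tilde g(x)=\tilde f(u(x))$ and $r(x)=\tilde v_k(u(x))/v_k(u(x))$. The function $r$ is positive, nonconstant and locally Lipschitz. Taking right derivatives in $\tilde v_k(u(x))=r(x)p(x)$ gives
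$$
\tilde g=rg-r'.\tag{B.5}
$$

The continuous version of the conditional law given $U_k$ is unique. Comparing (B.3) for $f$ and $\tilde f$, in the common variable $u_k$, gives $K_x((\tilde v-r(x)v)\cdot\nabla\varphi)=0$. Let $\varphi$ depend only on $u_j$, with an arbitrary continuous derivative. It follows that
$$
\tilde v_j(\Psi^j_xy)=r(x)\,v_j(\Psi^j_xy)\qquad\text{for all }x\in\mathbb R,\ y\in\operatorname{supp}\xi_j.\tag{B.6}
$$

*Step 3: $r$ is not periodic.* Suppose that $r$ has period $\omega>0$, so that $r'$ is bounded. Let $L=g(+\infty)\in(0,\infty]$.

If $L<\infty$, take limits in (B.5) along $x+i\omega$ as the integer $i\to\infty$. Since $\tilde g$ is monotone, $Lr-r'$ is constant. This equation has no nonconstant periodic solution.

If $L=\infty$, choose $x_1<x_2<x_1+\omega$ with $r(x_1)>r(x_2)$. Monotonicity of $\tilde g$ gives
$$
r(x_2)\,g(x_2+i\omega)\ge r(x_1)\,g(x_1+i\omega)-2\sup|r'|.
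$$
Thus $g(x_1+(i+1)\omega)\ge\gamma\,g(x_1+i\omega)$ for some $\gamma>1$ and all large $i$. Summing a geometric series gives a constant $c$ with $\int_0^xg\le c\,g(x)$ for all large $x$. Then
$$
Ee^{cf(U_k)}=p(0)\int\exp\Big(c\,g(x)-\int_0^xg\Big)dx=\infty,
$$
which contradicts admissibility.

*Step 4: identifying the layers.* Each component interval $(\alpha,\beta)$ of $\{v_j\ne0\}$ is one orbit of $\Psi^j$. If it contained two points $y$ and $\Psi^j_\omega y$ of $\operatorname{supp}\xi_j$, then (B.6) would make $\omega$ a period of $r$. By (B.4), the interval has $\xi_j$-probability $\beta-\alpha$. It therefore contains exactly one support point, an atom of that mass.

Given this atom, $U_j$ is uniform on $(\alpha,\beta)$ and is a monotone function of the uniform variable $U_k$. It equals $\alpha+(\beta-\alpha)U_k$ or $\alpha+(\beta-\alpha)(1-U_k)$. At a zero $y$ of $v_j$, the flow is constant and $P(\xi_j<y)=P(\xi_j\le y)=y$. This is (3) with $S=\{k\}$ and $\ell_{j,a}(z)=\pm z_k$. ∎

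**Proof of Proposition 2.** By Lemma 3, we may assume that for each $k$, all $k$-admissible functions are proportional. Put $X=q(U)$ and $\psi(z)=\log Ee^{z^\top X}$. Let $C^z$ be the normalization of $e^{z^\top q}C$, and let $H_z$ be its rank map. The components $H_{z,j}$ are increasing homeomorphisms, and $H_z$ sends $C^z$ to $C$.

*Step 1: $X$ is Gaussian.* Suppose that $X_k$ is nonconstant. Applying (4) to $z+te_k$ shows that $q_k\circ H_{z,k}^{-1}$ is $k$-admissible after centring. It is thus an increasing affine function of $q_k$, almost everywhere. The skewness of $X_k$ under $C^z$ is consequently a constant $c_k$, so
$$
\partial_k^3\psi=c_k(\partial_k^2\psi)^{3/2}.
$$
The positive function $(\partial_k^2\psi)^{-1/2}$ then has constant derivative $-c_k/2$ for all $z_k\in\mathbb R$. This forces $c_k=0$.

Hence $\partial_k^3\psi=0$ for every $k$, the case of constant $X_k$ being trivial. So $\psi$ is a polynomial, and Marcinkiewicz's theorem, applied to linear combinations, shows that $X$ is Gaussian.

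Subtracting constants from $q$ preserves (4), so we take $X\sim\mathcal N(0,\Sigma)$. Let $V\neq\{0\}$ be the range of $\Sigma$, and let $S$ be its set of nonvanishing coordinates. For $j\in S$, we have $U_j=\Phi(X_j/\operatorname{sd}(X_j))$.

*Step 2: translations act on the other coordinates.* The measure $C^z$ depends only on $x=\Sigma z\in V$. Write $\Psi_x=H_z^{-1}$. This map is jointly continuous in $x$ and its argument, sends $C$ to $C^z$, and shifts $X$ by $x$.

Let $K_y$ be the conditional law of $U_{S^c}$ given $X=y$, which is the same under $C$ and $C^z$. For every $x\in V$,
$$
K_{y+x}=(\Psi_x)_*K_y\tag{B.7}
$$
for almost every $y\in V$. By Fubini's theorem, some $y$ satisfies (B.7) for almost every $x$. This gives a weakly continuous version of $K$, for which (B.7) holds everywhere. We may therefore represent $U_j=\Psi^j_X(\xi_j)$ for $j\notin S$, with $\xi\sim K_0$ independent of $X$.

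The increasing maps $\Psi^j_{x+x'}$ and $\Psi^j_x\circ\Psi^j_{x'}$ send the $j$th marginal of each $K_y$ to the same law. Comparing quantile functions, they agree almost everywhere for that marginal. Integrating over $y$, they agree Lebesgue almost everywhere, and hence everywhere.

In particular, $\Psi_x=\Psi_{-x}^{-1}=H_{-z}$. Thus $x\mapsto\Psi^j_x(a)$ is smooth, with differential at zero
$$
\ell_{j,a}(x)=E[z^\top X\,1\{U_j>a\}],\qquad x=\Sigma z.
$$
By the group law, $t\mapsto\Psi^j_{tx}(a)$ is an integral curve of the field $y\mapsto\ell_{j,y}(x)$, which obeys a bound like (B.1). If $\ell_{j,a}=0$, uniqueness shows that every $\Psi^j_x$ fixes $a$. Since $U_j$ has no atoms, $\ell_{j,a}\ne0$ at every atom $a$ of $\xi_j$.

*Step 3: letting $s\to\infty$.* Weighting by $e^{-sX^\top JX/2}$ preserves the law of $\xi$ and its independence from $X$. It replaces $X$ by a centred Gaussian vector $X^s$ on $V$. We can couple these vectors, independently of $\xi$, so that $\sqrt s\,X^s\to Z$ almost surely, with $Z$ as in (3). By (4), the vector with coordinates $X_j^s$ for $j\in S$ and $\Psi^j_{X^s}(\xi_j)$ for $j\notin S$ has copula $C$ for every $s$.

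Compare a coordinate $j\notin S$ with an independent primed copy. If $\xi_j\ne\xi_j'$, their order is eventually that of $\xi_j$ and $\xi_j'$. If $\xi_j=\xi_j'=a$, then $a$ is almost surely an atom, and their order is eventually that of $\ell_{j,a}(Z)$ and $\ell_{j,a}(Z')$. Integrating over the primed copy shows that the rank converges almost surely to (3). The same convergence is immediate for $j\in S$. Hence $C\in\mathcal L(J)$. ∎

## Appendix C: Proof of Theorem 2

We first build self-similar priors whose posterior copulas are near a given laminate. We then correct their marginals and pass to a limit.

### C.1 Mixtures of Priors

**Lemma 2.** *If $\lambda\ll\mu$ are priors on $\Theta$, then $E_\lambda\operatorname{TV}(\lambda_n,\mu_n)\to0$.*

**Proof.** Put $f=d\lambda/d\mu$ and $f_n=\int f\,d\mu_n$. Then $\lambda_n=f\mu_n/f_n$, and $f_n$ is the likelihood ratio of the two prior predictive laws. The expectation is therefore at most $\frac12E_\mu|f(\theta_0)-f_n|$. This tends to zero by martingale convergence, since Condition 2 makes $\theta_0$ almost surely a function of the data sequence. ∎

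For a finite measure $\lambda$ on $\Theta$ with atomless marginals, total mass $|\lambda|$ and normalization $\bar\lambda$, define
$$
R_n(\lambda)=|\lambda|\,E_{\bar\lambda}\|\operatorname{Cop}(\bar\lambda_n)-C_{\theta_0}\|,\qquad R(\lambda)=\limsup_nR_n(\lambda),
$$
with $R_n(0)=0$. Then $R_n(\lambda)\le|\lambda|$, and (2) is equivalent to $R(\mu)=0$. For a countable sum of finite total mass, Lemma 2, (1) and dominated convergence give
$$
R_n\Big(\sum_l\lambda^l\Big)=\sum_lR_n(\lambda^l)+o(1).\tag{C.1}
$$
This holds for any Borel target $\theta\mapsto C_\theta$. In particular, $R$ is monotone and countably subadditive.

For priors $\mu,\lambda$, $t\in[0,1]$ and every $n$, we also have
$$
R_n((1-t)\mu+t\lambda)\le R_n(\mu)+(d+2)t.\tag{C.2}
$$
Indeed, the mixture posterior is $(1-t_n)\mu_n+t_n\lambda_n$, where $t_n$ has mean $t$ under the mixture. Draws from $\lambda$ contribute at most $t$ to the expected error. By (1), draws from $\mu$ contribute at most $R_n(\mu)+(d+1)t$.

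Finally, when the target is continuous, each $R_n$ is weakly continuous on $\mathcal F$. To see this, let $\mu^l\Rightarrow\mu$ and let $L_y(\theta)$ be the likelihood of a sample $y$ of size $n$. The predictive densities $p_l(y)=\int L_y\,d\mu^l$ satisfy $\liminf p_l(y)\ge p(y)=\int L_y\,d\mu$. All integrate to one, so $p_l\to p$ in $L^1$.

Every subsequence thus has a further subsequence along which $p_l\to p$ almost everywhere. Along it, $L_y\mu^l\Rightarrow L_y\mu$ for almost every $y$, so the integrals
$$
\int\|\operatorname{Cop}(L_y\mu^l)-C_\theta\|\,L_y(\theta)\,\mu^l(d\theta)
$$
converge to their counterpart for $\mu$. They are bounded by $p_l(y)$, and integration over $y$ proves continuity.

### C.2 A Self-Similar Prior

Call a laminate *elementary* if:

- $V$ is the range of an integer $d\times k$ matrix $A$ of rank $k$;
- $\xi$ takes finitely many integer values;
- $\ell_{j,a}(At)=L_{j,a}t$ for nonzero integer row vectors $L_{j,a}$.

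With these ingredients fixed, the laminate $\mathcal E(J)$ is continuous in $J$.

Elementary laminates are dense in $\mathcal L(J)$. To see this, partition the real line into finitely many intervals, each either a single atom of $\xi_j$ or of $\xi_j$-probability at most $\varepsilon$. Replace $\xi_j$ by its interval index, keep the forms on the single atoms, and choose the other forms arbitrarily. This changes $U_j$ by at most $\varepsilon$. Then approximate $A$ and the $L_{j,a}$ by rational matrices, keeping the zero rows of $A$, and clear denominators. Formula (3) is continuous under this approximation and unchanged by positive scaling.

**Lemma 4.** *Let $\mathcal E$ be elementary, $\mathcal K\subset\Theta$ compact, and $\varepsilon>0$. There is a compactly supported probability measure $\beta$ with absolutely continuous marginals and the following property. If an image $\lambda$ of $\beta$ under $x\mapsto c+\rho x$, $\rho>0$, is supported in $\mathcal K$, then*
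$$
\limsup_nE_\lambda\|\operatorname{Cop}(\lambda_n)-\mathcal E(\mathcal I(\theta_0))\|\le3\varepsilon.
$$

**Proof.** *Step 1: construction.* Let $\Lambda$ bound the norms $\|L_{j,a}\|_1$. Multiply $\xi$ by a positive integer so that distinct values of each $\xi_j$ differ by at least $2\Lambda+2$. Let $B\ge1$ bound all values of $|\xi_j|+\Lambda$, and let $N>2B+1$ be prime.

Take mutually independent $W_i$, uniform on $\{0,\dots,N-1\}^k$, and copies $\xi^{(i)}$ of $\xi$. The vector $w=\sum_{i\ge1}N^{-i}W_i$ is uniform on $[0,1]^k$. Define
$$
\zeta_j=(Aw)_j\quad(j\in S),\qquad \zeta_j=\sum_{i\ge1}N^{-i}D_{ij}\quad(j\notin S),
$$
where
$$
D_{ij}=\xi^{(i)}_j+N^{-1}L_{j,\xi_j^{(i)}}W_i,\qquad|D_{ij}|\le B.
$$

The marginals of $\zeta$ are absolutely continuous. This is clear for $j\in S$. For $j\notin S$, the integers $ND_{ij}$ are independent over $i$ and uniform modulo $N$. At a frequency $N^lm$ with $N\nmid m$, the Fourier coefficient of $N\zeta_j$ modulo 1 has a vanishing factor from level $i=l+1$. Thus $N\zeta_j$ is uniform modulo 1, which implies absolute continuity.

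We also need a separation estimate. If two digit sequences have the same $D_{lj}$ for $l<i$, and the first has the larger $\xi^{(i)}_j$, then
$$
\zeta_j-\zeta_j'\ge2N^{-i}-\frac{2B}{N-1}N^{-i}\ge N^{-i}.\tag{C.3}
$$

*Step 2: the posterior at most scales.* Use the law of $c+\rho\zeta$, supported in $\mathcal K$, as the prior. For large $n$, write $\rho\sqrt n=N^i/\kappa$ with an integer $i\ge1$ and $\kappa\in[1,N)$. We claim that there is a $K$, **independent of $N$, $c$ and $\rho$**, such that the expected error is at most $\varepsilon$ for all sufficiently large $n$ satisfying
$$
K\le\kappa\le N/K.\tag{C.4}
$$

Let $\zeta_0$ and $w_0$ correspond to $\theta_0$. Then $h=N^i(\zeta-\zeta_0)/\kappa$. Put $t=N^i(w-w_0)/\kappa$, so that $h_j=(At)_j$ for $j\in S$ and $|At|\le|h|$.

Fix $M<K$. Outside an event of probability $O(M/K)$, the set $\{w:|At|\le M\}$ lies inside the $N$-adic cube of side $N^{1-i}$ containing $w_0$. The implied constant depends only on $A$. On the complement of that event, $|h|\le M$ forces $W_1,\dots,W_{i-1}$ to equal their true values. It also forces $\xi^{(1)},\dots,\xi^{(i-1)}$ to equal theirs, since a first discrepancy would give $|h_j|\ge N/\kappa>M$ by (C.3).

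To compute $\pi_n^M$, we may therefore condition the prior on these first $i-1$ levels. Then $t$ is uniform on a cube containing $\{|At|\le M\}$ and is independent of $\xi^{(i)}$. For each $j\notin S$, three facts hold.

1. We have $|h_j|\le4B/K$.
2. By (C.3), a larger $\xi^{(i)}_j$ gives a larger $h_j$.
3. On $\{\xi^{(i)}_j=a\}$, the difference $Nh_j-L_{j,a}t$ is within $3B/K$ of a constant. Indeed, $W_i/\kappa-t$ is within $1/\kappa$ of a constant in each coordinate, and the later levels contribute at most $2B/\kappa$.

Restrict to $|\Delta_n|\le b$, and put $J=\mathcal I(\theta_0)$. Let $K\to\infty$ with $b$ and $M$ fixed. By fact 1, the law of $(t,\xi^{(i)})$ under $\pi^M_n$ approaches a product law in total variation. Its second factor is the law of $\xi$, and its first has density proportional to
$$
1\{|At|\le M\}\exp\big(t^\top A^\top\Delta_n-\tfrac12t^\top A^\top JAt\big).\tag{C.5}
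$$
By facts 2 and 3, the rank of $h_j$ on $\{\xi^{(i)}_j=a\}$ approaches $G_j(a-)$ plus $P(\xi_j=a)$ times the rank of $L_{j,a}t$ under (C.5). For $j\in S$, it approaches the rank of $(At)_j$. These approximations are uniform in all other quantities, because $(\Delta_n,J)$ ranges over a compact set and the relevant linear forms have uniformly bounded densities under (C.5).

As $M\to\infty$, (C.5) approaches a normal law with covariance $(A^\top JA)^{-1}$, uniformly in total variation. Its mean cancels from the ranks, whose law therefore approaches $\mathcal E(J)$.

Now choose $b$ to make $\limsup_nP(|\Delta_n|>b)$ small, then choose $M$, and then $K$. Lemma 1 and (1) transfer the approximation from $\pi_n^M$ to the posterior. The limiting tail bounds for $\Delta_n$ and $h$ depend on the prior only through $\mathcal K$. This proves the claim.

*Step 3: averaging over scales.* Choose $N$ with $2\log_NK\le\varepsilon$, and an integer $m\ge1/\varepsilon$. Let $\beta$ be the equal mixture of the laws of $N^{-l/m}\zeta$, for $0\le l<m$. For each $n$, the $m$ values of $\log_N\kappa$ are equally spaced modulo 1. The proportion violating (C.4) is at most $2\log_NK+1/m\le2\varepsilon$. Step 2 and (C.1), with target $\mathcal E(\mathcal I(\theta))$, complete the proof. ∎

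### C.3 Exact Marginals and Convergence

We metrize weak convergence by the bounded Lipschitz norm $\|\cdot\|_{BL}$.

**Lemma 5.** *Under the assumptions of Theorem 2, the set $\{\lambda\in\mathcal F:R(\lambda)\le5\varepsilon\}$ is dense in $\mathcal F$ for every $\varepsilon>0$.*

**Proof.** Each point of $\Theta$ is the centre of a closed ball $\mathcal K\subset\Theta$ on which $\|C_\theta-\mathcal E(\mathcal I(\theta))\|\le\varepsilon$ for one elementary $\mathcal E$. Any prior in $\mathcal F$ is a countable sum of pieces, each carried by a concentric ball of half the radius. By subadditivity, it suffices to approximate one normalized piece $\mu$ while keeping its marginal densities $f_j$.

Take $\beta$ from Lemma 4, and let $\beta_\rho$ be its dilation by a small $\rho$. Draw $c_1,\dots,c_m$ independently from $\mu$, and let $\lambda$ be the equal mixture of the translates of $\beta_\rho$ by these points. Then $R(\lambda)\le4\varepsilon$.

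As $m\to\infty$, the laws of large numbers give $\lambda\Rightarrow\mu*\beta_\rho$ almost surely, with convergence of the marginal densities in $L^1$. As $\rho\to0$, $\mu*\beta_\rho$ converges to $\mu$ in the same two senses. For any $\delta>0$, we can therefore choose $\lambda$ with $\|\lambda-\mu\|_{BL}\le\delta$ and with marginal densities $g_j$ satisfying $\|g_j-f_j\|_1\le\delta$.

Put
$$
\lambda'(d\theta)=\prod_j\min\{1,f_j(\theta_j)/g_j(\theta_j)\}\,\lambda(d\theta).
$$
Its marginal densities are at most $f_j$, and its mass is at least $1-d\delta$. The missing parts of the marginals have equal masses, so some measure $\lambda''$ has them as its marginals. Then $\lambda'+\lambda''$ has marginal densities $f_j$ and lies within $(2d+1)\delta$ of $\mu$. By monotonicity and subadditivity, $R(\lambda'+\lambda'')\le4\varepsilon+d\delta$. Taking $\delta$ small proves the lemma. ∎

**Proof of Theorem 2.** Fix $\mu^0\in\mathcal F$ and $\delta>0$, and put $n_0=0$. We construct
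$$
\mu^{i+1}=\frac{i\mu^i+\lambda^{i+1}}{i+1},\qquad i\ge0.
$$
Given $\mu^i$ with $i\ge1$, choose $n_i>n_{i-1}$ such that $R_n(\mu^i)\le R(\mu^i)+1/i$ for all $n\ge n_i$. For each $i\ge0$, Lemma 5 and the continuity of $R_n$ let us choose $\lambda^{i+1}\in\mathcal F$ with $R(\lambda^{i+1})\le1/(i+1)$, and so close to $\mu^i$ that
$$
\|\mu^{i+1}-\mu^i\|_{BL}\le\delta2^{-i},\qquad|R_n(\mu^{i+1})-R_n(\mu^i)|\le2^{-i}\quad(1\le n\le n_i).
$$

The sequence converges to some $\mu^\infty\in\mathcal F$ within $2\delta$ of $\mu^0$. Since $\mu^i$ is the average of $\lambda^1,\dots,\lambda^i$, subadditivity gives $R(\mu^i)\le(1+\log i)/i$. For $n_i\le n\le n_{i+1}$, continuity of $R_n$ and (C.2) yield
$$
R_n(\mu^\infty)\le R_n(\mu^{i+1})+2^{-i}\le\frac{2+\log i}{i}+\frac{d+2}{i+1}+2^{-i}.
$$
Thus $R(\mu^\infty)=0$, and the prior copulas satisfying (2) are dense.

By (C.1), they are closed under countable mixtures. A mixture of a dense sequence of them, with positive weights, has full support. Mixing a small amount of this copula into any other shows that the members with full support are dense as well. They form a convex set by (C.1). ∎
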